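# Learning Monotone DAG-Faithful Bayesian Networks: A Short Correctness Proof Based on the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Cheng, Bell and Liu. Given a monotone DAG-faithful model on $N$ variables and correct conditional independence (CI) tests, their Algorithm B finds exactly the edges of the model, orients no edge wrongly, and uses $O(N^4)$ tests. We leave the algorithm and its assumptions unchanged. One application of the chain rule shows that a model satisfying their definition has no loops. After that, only the first test of the final separating procedure and of the orienting procedure needs to be examined. A separate argument extends the theorem to faithful models that satisfy a non-strict form of monotonicity.

## 1 Introduction

A Bayesian network describes the independence relations of a probability distribution by a directed acyclic graph (DAG). Dependency analysis algorithms try to recover this graph from CI tests. When no node ordering is supplied, the search for a set that separates two nodes can take exponentially many tests. Algorithm B of [Cheng *et al.*, 1998] avoids this search by starting from a large set and deleting nodes according to their effect on the mutual information. The main theorem of that paper says that the algorithm is correct under an assumption called monotone DAG-faithfulness.

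The original proof follows the deletions. It uses three lemmas, which assert that:

- the initial set closes all paths except those through a single collider;
- a deletion never reopens a path;
- all common descendants of the two nodes are eventually deleted.

The same analysis is then invoked for edge orientation.

We replace these lemmas by one fact about the model. On any loop, the assumption yields two inequalities whose sum contradicts the chain rule. The graph therefore has no loops, and the deletions need no analysis. The discovery that monotonicity severely restricts the graph is due to [Chickering and Meek, 2003]. Our contribution is a short derivation of the exact restriction imposed by the original definition, and its use in proving Algorithm B correct.

Section 2 fixes the definitions. Section 3 describes the algorithm and proves the theorem; the whole proof is in Sections 3.4 and 3.5. Section 4, which that proof does not need, treats non-strict monotonicity. Section 5 discusses earlier work, and Section 6 concludes.

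## 2 Bayesian Networks and Mutual Information

### 2.1 Basic Concepts

Let $G$ be a DAG whose $N$ nodes are random variables with finitely many values. We write $C+v$ for $C\cup\{v\}$ and $C-v$ for $C\setminus\{v\}$. A condition-set for a pair of nodes never contains either of them.

**Definition 2.1.** The **skeleton** of $G$ is its underlying undirected graph. A **path** is a simple path of the skeleton, and a **loop** is a cycle of the skeleton. $G$ is **singly connected** if it has no loop; it may have several components.

**Definition 2.2.** An interior node of a path is a **collider** if both of its arcs on the path point into it, and a **non-collider** otherwise. An **unshielded collider** is a path $a\to v\leftarrow b$ with $a,b$ non-adjacent. A path is **open** given $C$ if no non-collider is in $C$ and every collider is in $C$ or has a descendant in $C$. Otherwise it is **closed**.

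We write $I(a,b\mid C)$ for conditional mutual information. It is non-negative, and it vanishes exactly when $a$ and $b$ are independent given $C$. Expanding $I(x,\{y,z\}\mid C)$ by the chain rule in both orders gives

$$I(x,y\mid C)+I(x,z\mid C+y)\;=\;I(x,y\mid C+z)+I(x,z\mid C).\tag{2.1}$$

**Definition 2.3.** A model is **DAG-faithful**, with graph $G$, if its conditional independences are exactly those given by d-separation in $G$. In particular, $I(a,b\mid C)=0$ if and only if all paths between $a$ and $b$ are closed given $C$.

### 2.2 Monotone DAG-Faithfulness

The following restates Definition 4.1 of [Cheng *et al.*, 1998].

**Definition 2.4.** A DAG-faithful model is **monotone** if the following holds for each pair of nodes joined by at least two paths. Whenever a change of condition-set does not both open and close paths between them, it increases their mutual information exactly when it opens a path.

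We apply this only to the deletion of one node from the condition-set of such a pair:

- **(M1)** If the deletion opens a path and closes none, the information strictly increases.
- **(M2)** If the deletion opens no path, the information does not increase.

The original proof uses the same two consequences, in its Lemmas 4.2 and 4.3 respectively.

**Assumption.** As in the original paper, all CI decisions are correct. A test thus falls below the threshold exactly when the true information is zero, and we then say that the test *gives zero*.

## 3 Learning Without Node Ordering

Sections 3.1 to 3.3 restate Algorithm B.

### 3.1 The Three Phases

The algorithm maintains an undirected graph $H$, initially without edges.

**Phase I (Drafting).** List the pairs with $I(a,b\mid\emptyset)>0$ in decreasing order of this value, and call the list $L$. Go through $L$, joining each pair that is not yet connected in $H$.

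**Phase II (Thickening).** Join each remaining pair of $L$, unless *try_to_separate_A* separates it.

**Phase III (Thinning).** Make two passes over the edges of $H$, the first with *try_to_separate_A* and the second with *try_to_separate_B*. If the ends of an edge are also joined by another path, take the edge out, call the procedure, and restore the edge unless its ends are separated. Finally, call *orient_edges*.

### 3.2 Separating Pairs of Nodes

For $a,b$ non-adjacent in $H$, let $W$ be the set of interior nodes of the paths between them in $H$. Let $S_a$ be the set of neighbors of $a$ in $W$. Let $T_a$ consist of $S_a$ and the neighbors in $W$ of its members. Define $S_b$ and $T_b$ likewise, and let $T$ be the smaller of $T_a,T_b$ (or $T_b$ in a tie).

Both procedures below answer "separated" as soon as a test gives zero, and "failed" if they finish otherwise.

**Procedure *try_to_separate_A*.** Start from $C=S_a$ and from $C=S_b$ in turn, the smaller first. Test $C$. While $|C|>1$, test every $C-v$ and move to one of least value, ending the run if that value exceeds the value of $C$.

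**Procedure *try_to_separate_B*.** Start from $C=T$. In each round, test $C$ and stop if $|C|\le 1$. Otherwise test every $C-v$, and mark $v$ if $I(a,b\mid C-v)\le I(a,b\mid C)+e$, where $e$ is a small tolerance. Delete the marked nodes, and repeat as long as $C$ shrinks.

### 3.3 Orienting Edges

**Procedure *orient_edges*.** For each non-adjacent pair $a,b$ with a common neighbor, run the rounds of *try_to_separate_B*. Orient $a\to v\leftarrow b$ if a round begins with $C=\{v\}$ and its test does not give zero, or if a round marks a common neighbor $v$. Then apply two rules to the unoriented edges until neither applies:

- **(R1)** Orient $b - c$ as $b\to c$ if there is an arc $a\to b$ with $a,c$ non-adjacent.
- **(R2)** Orient $a - b$ as $a\to b$ if there is a directed path from $a$ to $b$.

### 3.4 Correctness Proofs

**Theorem 3.1** ([Cheng *et al.*, 1998], Sections 4.4 and 4.5). *Suppose the model is monotone DAG-faithful with graph $G$, and the CI decisions are correct. Then Algorithm B returns the skeleton of $G$, with every unshielded collider oriented and every oriented edge directed as in $G$. It uses $O(N^4)$ CI tests.*

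**Lemma 3.1** *The graph of a monotone DAG-faithful model is singly connected.*

**Proof:** Order the nodes so that parents precede children. The latest node of a path is an endpoint or a collider. Hence:

$(*)$ A path between $a$ and $b$ that is open given $D$ has no node later than the latest member of $D\cup\{a,b\}$.

Suppose there is a loop. Let $z$ be its latest node, and let $x - y\to z$ be three consecutive nodes on it. Any two of them are joined by at least two paths. Let $C$ consist of all nodes earlier than $z$, except $x$ and $y$.

Consider a path between $x$ and $z$ that is open given $C+y$. By $(*)$, the node next to $z$ on it is earlier than $z$, so it is a parent of $z$ and is not a collider. It therefore lies outside $C+y$, and must be $x$. Thus only a direct arc can be open, and no condition-set closes an arc. So deleting $y$ from $C+y$ closes nothing, while it opens $x - y\to z$. By (M1),

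$$I(x,z\mid C+y)<I(x,z\mid C).$$

A path between $x$ and $y$ that is open given $C$ avoids $z$, by $(*)$, so it is also open given $C+z$. Thus deleting $z$ from $C+z$ opens nothing. By (M2),

$$I(x,y\mid C)\le I(x,y\mid C+z).$$

The sum of these inequalities contradicts Equation (2.1). Q.E.D.

From here on we use only faithfulness, correct CI decisions, and this consequence of the lemma:

**(U)** *Two non-adjacent nodes of $G$ are joined by at most one path.*

**Proposition 3.1** *After the two passes of Phase III, $H$ is the skeleton of $G$.*

**Proof:** Nodes adjacent in $G$ are dependent given every set, so they are listed in $L$ and are never separated. Hence $H$ contains the skeleton from the end of Phase II onward.

Suppose the second pass reaches an edge $a - b$ that is not in the skeleton. The pair came from $L$, so $G$ has a path $\pi$ between $a$ and $b$ that is open given $\emptyset$ and therefore has no collider. By (U), it is their only path in $G$. Since $\pi$ also lies in $H$, *try_to_separate_B* is called. Its initial set $T$ contains the node next to $a$ or the node next to $b$ on $\pi$, so $T$ closes $\pi$. The first test gives zero, and the edge is removed. Q.E.D.

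**Proposition 3.2** *Procedure orient_edges orients every unshielded collider of $G$ and orients no edge wrongly.*

**Proof:** Let $a,b$ be non-adjacent with a common neighbor $v$. By (U) and Proposition 3.1, $a - v - b$ is their only path in both $G$ and $H$. So $T=\{v\}$, and only one test is made. It is non-zero exactly when $v$ is a collider. Thus the tests orient precisely the unshielded colliders.

The two rules preserve correctness. In (R1), the opposite direction would form an unshielded collider, which would already have been oriented. In (R2), it would form a directed cycle. Q.E.D.

### 3.5 Complexity Analysis

Each pair receives one marginal test and at most four procedure runs: one in Phase II, two in thinning and one in orientation. Each of these has $O(N)$ rounds, because the condition-set shrinks, and each round makes $O(N)$ tests. The total is $O(N^4)$. This completes the proof of Theorem 3.1.

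### 3.6 Discussion

**What the Proof Avoids**

We never ask which nodes the procedures delete, or in what order. The tolerance $e$ and the numerical comparisons between tests play no part. Nor do we have to pass from deleting one node, which is the case argued in the original Lemma 4.2, to deleting all marked nodes together.

**The Scope of the Assumption**

Definition 2.4 places no monotonicity condition on a singly connected graph. By Lemma 3.1, the models it defines are therefore exactly the DAG-faithful models with singly connected graphs. The ALARM, Hailfinder and Chest-clinic networks each have at least as many arcs as nodes, so each contains a loop. The good experimental results reported for them are thus not explained by Theorem 3.1, however it is proved.

**Learning With Node Ordering**

The companion result for Algorithm A, where an ordering is given, does not use monotonicity and is unaffected by Lemma 3.1. Its original proof is already short. It rests on the fact that a set which d-separates two nodes in a DAG containing $G$ also d-separates them in $G$.

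## 4 Non-Strict Monotonicity

One may weaken Definition 2.4 by asking only that $I(x,y\mid C)\le I(x,y\mid D)$ whenever every path between $x$ and $y$ that is open given $C$ is open given $D$. This no longer asserts (M1). It does imply:

**(E)** *For a pair joined by at least two paths, condition-sets with the same open paths give the same mutual information.*

**Lemma 4.1** *If a DAG-faithful model satisfies (E), then each component of its skeleton is a tree or a complete graph.*

**Proof:** We first claim that if $x - y - z$ is a path with $x,z$ non-adjacent, then the edge $x - y$ lies on no loop. Order the nodes as before. Let $m$ be the later of $x,z$, let $A$ consist of $m$ and all earlier nodes, and put $C=A\setminus\{x,y,z\}$. A node outside $A$ has no descendant in $A$.

Every path between $x$ and $z$ has an interior node $w$ that is a collider outside $A$ or a non-collider inside $A$. Indeed, take its latest node if the path leaves $A$, and the node next to $m$ otherwise. So all these paths are closed given $A\setminus\{x,z\}$, which is either $C$ or $C+y$. But $x - y - z$ is open given one of these two sets. Hence exactly one of $I(x,z\mid C)$ and $I(x,z\mid C+y)$ is zero, and Equation (2.1) gives

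$$I(x,y\mid C)\ne I(x,y\mid C+z).$$

However, $C$ and $C+z$ leave the same paths open between $x$ and $y$. A path through $z$ is closed under both, by the node $w$ of its segment from $x$ to $z$. On a path avoiding $z$, every interior node is in $C$ or outside $A$. Under either set, such a path is open exactly when its colliders are precisely its nodes in $C$. By (E), only one path joins $x$ and $y$, which proves the claim.

Now suppose a component contains a loop. A shortest such loop has no chord, so by the claim it is a triangle. Extend it to a maximal clique $K$. If $K$ is not the whole component, some $z\notin K$ is adjacent to some $y\in K$ and non-adjacent to some $x\in K$. The edge $x - y$ lies on a triangle in $K$, contrary to the claim. Q.E.D.

**Proposition 4.1** *With correct CI decisions, the conclusions of Theorem 3.1 hold for every DAG-faithful model that satisfies (E).*

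**Proof:** Lemma 4.1 gives (U), so Propositions 3.1 and 3.2 and the count in Section 3.5 apply unchanged. Q.E.D.

## 5 Related Work

**Three-Phase Dependency Analysis** [Cheng *et al.*, 1998; Cheng *et al.*, 2002]

The algorithm and Theorem 3.1 come from the first of these papers, and the second is its journal version. We know of no other correctness proofs for the algorithm. The observation that true edges are never lost, the justification of the two orientation rules, and the count of tests all follow the original.

**The Critique of Monotonicity** [Chickering and Meek, 2003; Chickering and Meek, 2006]

This is the closest work to ours. Chickering and Meek show that the assumption of the journal version, together with faithfulness, confines the graph to a class that can be learned with $O(N^2)$ independence tests. As we recall it, their argument also uses the chain rule, and that idea should be credited to them.

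As we recall the journal definition, it is non-strict and applies to all pairs of nodes. A condition of that kind already excludes the faithful chain $x\to y\to z$, where $I(x,y\mid z)<I(x,y\mid\emptyset)$, whereas Definition 2.4 allows it. A structure theorem for the all-pairs condition therefore does not cover Theorem 3.1. Proposition 4.1 covers both definitions. We have not compared our lemmas line by line with the full texts of the 2002, 2003 and 2006 papers, and we claim no priority for the phenomenon these lemmas express.

**Trees and Polytrees** [Chow and Liu, 1968; Rebane and Pearl, 1987]

Phase I is the Chow-Liu construction. Orienting a singly connected network by testing triples for colliders goes back to Rebane and Pearl. Conditioning on the predecessors of a node, as in both of our lemmas, is a standard device; see [Pearl, 1988].

## 6 Conclusions

We have proved the correctness of Algorithm B and its $O(N^4)$ bound under the original assumptions, without analyzing its search for separating sets. Two inequalities and the chain rule exclude loops. One test then removes each false edge that reaches the last pass, and one test decides each candidate collider. The proof also shows how narrow the assumption is: a guarantee for general multiply connected networks would need a different hypothesis.

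## Bibliography

- [Cheng *et al.*, 1998] Cheng, J., Bell, D. and Liu, W., Learning Bayesian networks from data: An efficient approach based on information theory, manuscript, University of Alberta and University of Ulster, c. 1998.
- [Cheng *et al.*, 2002] Cheng, J., Greiner, R., Kelly, J., Bell, D. and Liu, W., Learning Bayesian networks from data: An information-theory based approach, *Artificial Intelligence*, 137, 43-90, 2002.
- [Chickering and Meek, 2003] Chickering, D.M. and Meek, C., Monotone DAG faithfulness: A bad assumption, *Technical Report MSR-TR-2003-16*, Microsoft Research, 2003.
- [Chickering and Meek, 2006] Chickering, D.M. and Meek, C., On the incompatibility of faithfulness and monotone DAG faithfulness, *Artificial Intelligence*, 170, 653-666, 2006.
- [Chow and Liu, 1968] Chow, C.K. and Liu, C.N., Approximating discrete probability distributions with dependence trees, *IEEE Transactions on Information Theory*, 14, 462-467, 1968.
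- [Pearl, 1988] Pearl, J., *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*, Morgan Kaufmann, 1988.
- [Rebane and Pearl, 1987] Rebane, G. and Pearl, J., The recovery of causal poly-trees from statistical data, *Proceedings of the Third Workshop on Uncertainty in Artificial Intelligence*, 1987.
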